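# The Optimal Trade-Off Between Integer Variables and Simultaneous Charging and Discharging in MIP Formulations of Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Mixed-Integer Programming (MIP) models of storage use one binary variable per period to exclude simultaneous charging and discharging. Their Linear Programming (LP) relaxations use none, and can return plans that cannot be executed. We determine what is achievable in between. To limit the simultaneous energy to $DT$ over $T$ periods, $R(D)T+o(T)$ integer variables are necessary and sufficient. We give a formula for $R$ whose error is quadratic in the period length. The lower bound allows general integer variables and arbitrary convex constraints, and it extends to models that only describe net power. Binary formulations of linear size, built from covering codes, come arbitrarily close to it. Under a mild condition on the capacity, no formulation with $o(T)$ integer variables, including the multi-period convex hull, has a better long-run worst-case error than the basic LP. For a typical battery, half a binary per period removes three quarters of that error. For models including reserves and investments, we determine the number of integer variables needed for a given relative error up to an additive logarithmic term.

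***Index Terms*—** Energy storage systems, mixed-integer programming, convex hull, covering codes, rate-distortion function, reserves, investments.

## Nomenclature

Power is measured in energy per period, and the state of charge is measured from its minimum. Logarithms have base 2, and $H$ is the binary entropy function.

*Parameters:*

| Symbol | Meaning |
|---|---|
| $T$ | Number of periods |
| $E,\ e_0$ | Usable capacity and initial state of charge |
| $P^C,\ P^D$ | Charge/discharge capacities |
| $\eta^C,\ \eta^D$ | Efficiencies in $(0,1]$, with $\eta=\eta^C\eta^D<1$ |
| $a,\ b$ | Largest rise $\eta^CP^C$ and largest fall $P^D/\eta^D$ of the state of charge |
| $\kappa,\ \lambda$ | Loss factors $1/\eta-1$ and $1/\eta^D-\eta^C=\eta^C\kappa$ |
| $D,\ \gamma$ | Absolute and relative tolerances |

*Variables:*

| Symbol | Meaning |
|---|---|
| $e_t$ | State of charge after period $t$ |
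| $p^C_t,\ p^D_t,\ p_t$ | Charge, discharge and net power $p^C_t-p^D_t$ |
| $\delta_t$ | Mode of the unit (1 for charging) |
| $c$ | Pattern that approximates the modes |
| $z$ | Integer variables of a formulation |

## I. Introduction

### A. Motivation

Planning models for renewable energy systems contain many storage units and many periods. One binary variable for each unit and period is often too expensive, so these variables are relaxed. The resulting LP can dispose of energy by charging and discharging a unit at once. This can produce investment plans that admit no feasible operation [2].

Elgersma et al. [1] seek models that are both scalable and executable. They derive the one-period convex hulls of storage operation, reserves and investment, and propose multi-period facets as the next step. However, a convex hull guarantees an executable optimum only when a linear objective is optimized over the unit alone. In the 1460-period case study of [1], the one-period hull raises the LP bound from 63053 to 63094, while the MIP optimum is 70515. Simultaneous operation remains in 363 periods. For that unit, no further inequality that is valid for every initial state of charge can help (Section IV-C).

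This leads to a more basic question. If constraints and continuous variables may be chosen freely, how many integer variables are needed to keep simultaneous charging and discharging below a given level?

### B. Background & Literature Review

Most work on storage formulations adds constraints. One-period hulls are given in [1] and [3], and Morales [4] derives exponentially many multi-period facets. Extended formulations of the multi-period hull follow from Bakhshi and Ostrowski [5] and from Bansal and Günlük [6]. Other work gives conditions on the costs under which a convex model is exact [7], [8]. None of these papers determines the best error that a given number of integer variables can guarantee.

In general MIP theory, logarithmic encodings reduce the number of binaries needed for a disjunction [9]. The closest lower bound is the midpoint lemma of Lubin, Vielma and Zadik [10], which shows that $n$ independent complementarity conditions need $n$ integer variables in an exact formulation. Lower bounds are also known for compact formulations of combinatorial problems [11], and Beach et al. [12] relate the number of binaries to the accuracy of quadratic approximations.

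Our proofs use several known ideas. We replace midpoints by the mixed-integer centerpoints of Basu and Oertel [13], which rest on a Helly theorem [14], [15]. The counting follows rate-distortion theory [16], in particular Berger's version with an adversarial source [17], and the theory of covering codes [18]. Our count of bounded schedules adapts Chien's calculation for codes with bounded running sum [19]. Covering codes have been used to speed up satisfiability algorithms [20]. We know of no earlier use in storage formulations.

### C. Contributions

1) We determine the optimal number of integer variables per period, $R(D)$, for every storage unit and every tolerance. The same function governs the energy that the unit fails to exchange when it executes the plan (Theorem 1).

2) We give an explicit formula for $R(D)$, up to a term that vanishes quadratically with the period length (Theorem 2).

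3) For any number of units including reserves and investments, we give a polynomial-size formulation for a relative tolerance. Its number of binaries is optimal up to an additive logarithmic term (Theorem 3).

4) We show that the same exponent limits adaptive methods that learn the surrounding system through cuts (Theorem 4).

All results concern the worst case. We make no claim about solver times on particular instances.

## II. Background: Storage Models and Their Errors

### A. Modeling Storage Operation Problems

We use the basic model of [1], with $0<a,b\le E$ and a given $e_0\in[0,E]$.

---
**BO-MIP model:** Basic Operation MIP

$$
\begin{aligned}
&e_t=e_{t-1}+\eta^Cp^C_t-p^D_t/\eta^D &&\forall t \qquad \text{(1a)}\\
&0\le e_t\le E &&\forall t \qquad \text{(1b)}\\
&0\le p^C_t\le P^C\delta_t &&\forall t \qquad \text{(1c)}\\
&0\le p^D_t\le P^D(1-\delta_t) &&\forall t \qquad \text{(1d)}\\
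&\delta_t\in\{0,1\} &&\forall t \qquad \text{(1e)}
\end{aligned}
$$

---

Dropping (1e) gives BO-LP. The tighter TO-LP of [1] also imposes $p^D_t/\eta^D\le e_{t-1}\le E-\eta^Cp^C_t$.

A *schedule* is a vector $w=(p^C,p^D)$ that is feasible in BO-MIP. Let $X_T$ be the set of schedules for the given $e_0$, and let $Y_T$ be the union of these sets over all $e_0\in[0,E]$.

### B. Modeling Reserves and Investments

The models with reserves (BOR-MIP) and with investments and reserves (BIR-MIP) in [1] also contain one binary per period. It appears only in constraints of the form

$$0\le x_t\le M^C\delta_t,\qquad 0\le y_t\le M^D(1-\delta_t),$$

where $M^C$ and $M^D$ are constants. Here $x_t$ is the charge plus the down reserve obtained by charging more, and $y_t$ is the discharge plus the up reserve obtained by discharging more. With zero reserves and fixed investments, both models reduce to BO-MIP.

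We call $(x_t,y_t)$ an *exclusive pair*. In BO-MIP the pair is $(p^C_t,p^D_t)$. The two flow directions of a lossy transmission line are another example.

### C. Formulations and Their Errors

A *relaxation with $k$ integer variables* of a set $S\subseteq\mathbb R^d$ is a set

$$F=\{w:\ (w,z)\in K\text{ for some }z\in\mathbb Z^k\}\supseteq S,$$

where $K\subseteq\mathbb R^{d+k}$ is convex. Projections of convex sets are convex, so this definition allows any number of auxiliary continuous variables and convex constraints. Since $F\supseteq S$, it gives a valid cost bound in every system that contains the unit.

For a vector $w=(x,y)$ of $n$ pairs, the *simultaneous energy* and the *throughput* are

$$s(w)=\sum_i\min\{x_i,y_i\},\qquad |w|=\sum_i(x_i+y_i).$$

Let $k_T(B)$ be the least number of integer variables in a relaxation of $X_T$ on which $s\le B$.

The rest of the system sees only net power, so we also use a second error measure. Let

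$$f(p)=\min\{\eta^Cp,\ p/\eta^D\}$$

be the true change in the state of charge at net power $p$. Suppose the unit follows a plan $p\in[-P^D,P^C]^T$, stopping whenever it is full or empty. Its state is then

$$\hat e_t=\hat e_{t-1}+f(p_t)-o^+_t+o^-_t,\qquad \hat e_0=e_0,\tag{2}$$

where $o^+_t,o^-_t\ge0$ are the smallest corrections that keep $\hat e_t$ in $[0,E]$. The *missed energy*, measured at the grid, is

$$\ell(p)=\sum_t\left(o^+_t/\eta^C+\eta^Do^-_t\right).$$

Let $k^{\rm net}_T(B)$ be the least number of integer variables in a relaxation $F\subseteq[-P^D,P^C]^T$ of the net-power vectors of $X_T$ on which $\ell\le B$.

## III. Coded Storage Models

### A. Method: Covering the Schedules by Patterns

For a *pattern* $c\in\{0,1\}^n$, the *mismatch* of $w$ is the energy that flows against the pattern:

$$m_c(w)=\sum_{i:\,c_i=0}x_i+\sum_{i:\,c_i=1}y_i.$$

It is linear in $w$, and $s(w)=\min_c m_c(w)$. Hence the single inequality $m_c(w)\le B$ guarantees $s(w)\le B$, while admitting schedules with many different modes.

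A set of patterns *covers $S$ within $B$* if every $w\in S$ has $m_c(w)\le B$ for one of them. We use the integer variables to select a pattern from such a cover.

---
**CO-MIP model:** Coded MIP for one block of pairs

$$
\begin{aligned}
&\text{the LP relaxation of the storage model} && \text{(3a)}\\
&c=\mathrm{Enc}(z),\quad z\in\{0,1\}^k && \text{(3b)}\\
&g_i\ge x_i-Mc_i,\quad g_i\ge y_i-M(1-c_i)\quad\forall i && \text{(3c)}\\
&\textstyle\sum_i g_i\le B && \text{(3d)}
\end{aligned}
$$

---

Here $M$ bounds all $x_i$ and $y_i$, and $\mathrm{Enc}$ is a Boolean circuit whose outputs form the cover. Any valid inequalities, such as those of TO-LP, may be added to (3a).

Constraint (3b) needs no integer variables other than $z$. A NOT gate is affine. An AND gate with inputs $j_1,j_2$ is a continuous variable $j$ with $0\le j\le j_1$, $j\le j_2$ and $j\ge j_1+j_2-1$. Binary inputs force the correct output at every gate. The smallest value of $\sum_i g_i$ allowed by (3c) is then $m_c(w)$. Thus CO-MIP is a relaxation on which $s\le B$.

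We will show that no other use of integer variables does essentially better. The reason is that every relaxation contains a centerpoint of any given distribution of schedules. If that point has a small error, one pattern fits many of the schedules. Repeating this step turns the relaxation into a cover.

### B. Optimal Formulations of Storage Operation

Let $N_T(B)$ be the least number of patterns that cover $Y_T$ within $B$. Define

$$R(D)=\inf_{L\ge1}\frac{\log N_L(DL)}{L},\qquad D_0=\eta^D\frac{ab}{a+b}.\tag{4}$$

**Theorem 1.** *Let $D>0$ and $e_0\in[0,E]$.*

*(i) The optimal numbers of integer variables satisfy*

$$\lim_{T\to\infty}\frac{k_T(DT)}{T}=\lim_{T\to\infty}\frac{k^{\rm net}_T(\kappa DT)}{T}=R(D).$$

*(ii) For every $\varepsilon>0$ there is a block length $L$ for which CO-MIP, applied block by block, has size $O(T)$ and at most $(R(D)+\varepsilon)T+L$ binaries. It contains $X_T$, and all its solutions satisfy $s\le DT$ and $\ell\le\kappa DT$.*

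*(iii) The function $R$ is convex and nonincreasing, tends to 1 as $D\downarrow0$, and vanishes for $D\ge D_0$. If $E\ge a+b$ or $a=b$, then $R(D)>0$ for every $D<D_0$.*

*Proof:* See Appendix B. ∎

Part (ii) gives a cost guarantee. Suppose the system interacts with the unit only through net power, and can dispose of missed energy at a price $\Pi$. The optimum with CO-MIP is at most the optimum with BO-MIP. Executing its plan adds at most $\Pi\kappa DT$ to the cost.

Part (iii) limits what tightening can achieve.

**Corollary 1.** *Let $E\ge a+b$ or $a=b$. Every solution of BO-LP has $s\le D_0T+E$ and $\ell\le\kappa(D_0T+E)$. Every relaxation with $o(T)$ integer variables, including the multi-period convex hull, has worst-case simultaneous energy at least $D_0T-o(T)$. Every such net-power relaxation has worst-case missed energy at least $\kappa D_0T-o(T)$.*

*Proof:* The bounds for BO-LP follow from (9) and (11) in Appendix B. For each $D<D_0$, parts (i) and (iii) show that either error guarantee requires $\Omega(T)$ integer variables. ∎

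We next evaluate $R$. For $\nu,u,v\in[0,1]$, let

$$
\begin{aligned}
q(\nu)&=\min\{\nu P^C,\ (1-\nu)P^D/\eta\},\\
I(\nu,u,v)&=H\big(\nu(1-u)+(1-\nu)v\big)-\nu H(u)-(1-\nu)H(v),\\
R_\nu(D)&=\min\{I(\nu,u,v):\ u,v\in[0,1],\ q(\nu)(u+\eta v)\le D\}.
\end{aligned}
$$

Here $\nu$ is the fraction of charging periods, and $q(\nu)$ is the largest mean charge that can be sustained. The numbers $u$ and $v$ are the fractions of charging and discharging periods that the pattern gets wrong. The function $I$ is the mutual information between mode and pattern.

**Theorem 2.** *Let $D>0$ and $R^*(D)=\sup_\nu R_\nu(D)$. Then $R(D)\le R^*(D)$. If $E>a+b$, then*

$$R^*(D)-\log\frac{\xi}{\sin\xi}\ \le\ R(D)\ \le\ R^*(D),\qquad \xi=\frac{\pi(a+b)}{E}.\tag{5}$$

*Proof:* See Appendix C. ∎

For a given unit, $\xi$ is proportional to the period length, and the gap in (5) is $O(\xi^2)$.

*Example 1:* Let $P^C=P^D=P$ and $D\le P/2$. Then

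$$H\!\left(\tfrac1{1+\eta}\right)-H(D/P)\ \le\ R^*(D)\ \le\ 1-H(D/P).\tag{6}$$

For the upper bound, $u=v=D/P$ is feasible because $q(\nu)\le P/(1+\eta)$. For the lower bound, take $\nu=1/(1+\eta)$. The constraint becomes $\nu u+(1-\nu)v\le D/P$, and Fano's inequality gives $I\ge H(\nu)-H(D/P)$.

### C. Optimal Formulations Including Reserves and Investments

When capacities are decision variables, a tolerance relative to the throughput is more natural. We replace $B$ in (3d) by the linear expression $\gamma|w|$, with $0\le\gamma\le1/2$. The value $\gamma=0$ enforces exclusivity, and $\gamma=1/2$ imposes no limit on $s$.

**Theorem 3.** *Consider any collection of BO-MIP, BOR-MIP and BIR-MIP models, with $n$ exclusive pairs in total.*

*(i) There is a CO-MIP relaxation on which $s(w)\le\gamma|w|$, with $O(n^4)$ additional continuous variables and constraints, and at most*

$$n\big(1-H(\gamma)\big)+5\log(n+1)+6$$

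*binaries. Its circuit depends only on $n$ and $\gamma$. A randomized polynomial-time construction succeeds with probability at least $1-2^{-(n+1)^2}$.*

*(ii) Suppose that, for some admissible investment, every unit has positive power capacities and starts strictly between its energy bounds. Then every relaxation on which $s(w)\le\gamma|w|$ has at least*

$$n\big(1-H(\gamma)\big)-\log(2n+1)$$

*integer variables.*

*Proof:* See Appendix D. ∎

Applying part (i) to blocks of $L$ pairs gives size $O(nL^3)$ and $1-H(\gamma)+O(\log L/L)$ binaries per pair. The guarantee then holds in every block. The proof of (i) uses only that the pairs are bounded and exclusive, so it also covers transmission lines.

### D. Decomposition Methods

Theorems 1–3 concern formulations that are chosen independently of the surrounding system. A decomposition method can adapt to that system. Let $Q_T$ be the projection of BO-LP onto $w$, and let the system allow a polytope $Z\subseteq Q_T$. In one *query*, the method proposes a point. It is either told that the point lies in $Z$, or given a violated inequality that is valid for $Z$.

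**Theorem 4.** *Let $D>0$. Consider the task of returning some $w\in Z$ with $s(w)\le DT$, or correctly reporting that $Z\cap X_T=\emptyset$. It can be solved with $2^{R(D)T+o(T)}$ linear programs. Every deterministic method that accesses $Z$ only through queries needs at least $2^{R(D)T-o(T)}$ queries in the worst case.*

*Proof:* See Appendix E. ∎

## IV. Illustrative Case Studies

### A. Explicit Formulations from Perfect Codes

Divide the $n$ pairs into blocks of three. Use one binary $z_j$ for block $j$, and two binaries $z',z''$ shared by all blocks. Give block $j$ the pattern

$$(z_j,\ z_j\oplus z',\ z_j\oplus z''),$$

where $\oplus$ is addition modulo 2, and impose the single constraint $m_c(w)\le|w|/4$. This formulation has $n/3+2$ binaries and cuts off no feasible point.

To see this, take any perfect binary linear code of length $L$ and dimension $j$. Use $j$ binaries per block, and $L-j$ shared binaries that select a common coset. Fix a feasible point and choose the coset uniformly at random. In each block, the nearest word of the coset differs from the true modes by a uniformly random vector of the Hamming ball of the code. Every position is therefore wrong with the same probability $\gamma$. The expected mismatch is $\gamma|w|$, so some coset achieves at most this value. The shared coset plays the role of the dither in quantization [21].

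**Table I. Binaries per pair in explicit linear-size formulations**

| Code $[L,j]$ | $\gamma$ | Used, $j/L$ | Optimal, $1-H(\gamma)$ |
|---|---|---|---|
| Repetition $[3,1]$ | $1/4$ | 0.333 | 0.189 |
| Hamming $[7,4]$ | $1/8$ | 0.571 | 0.456 |
| Golay $[23,12]$ | $127/1024$ | 0.522 | 0.459 |
| Hamming $[15,11]$ | $1/16$ | 0.733 | 0.663 |

### B. A Four-Hour Battery

Take $P^C=P^D=P$, $\eta^C=\eta^D=0.95$ and 15-minute periods, so that $E=16P$. For $D\le P/2$, (5) and (6) give

$$0.96-H(D/P)\le R(D)\le1-H(D/P).$$

With 5-minute periods, the constant 0.96 improves to 0.99. Table II compares the formulations. Its second row is attained by setting $p^C_t=p^D_t=P/2$ in the relaxed periods and recharging the losses in the others.

**Table II. Long-run worst-case simultaneous energy per period**

| Formulation | Integer variables | Error |
|---|---|---|
| BO-LP, TO-LP or the full convex hull | 0 | $0.474P$ |
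| $\delta_t$ binary in every second period | $T/2$ | $0.250P$ |
| CO-MIP | at most $T/2$ | at most $0.111P$ |
| Any relaxation | at most $T/2$ | at least $0.097P$ |

### C. The Unit Commitment Case Study of Elgersma et al.

The unit in this case study has $a=b=E$. For such a unit with free initial state, TO-LP is already the convex hull for every $T$.

Indeed, take a solution of TO-LP and build a random schedule with states in $\{0,E\}$ as follows:

- Start full with probability $e_0/E$.
- When empty, charge fully with probability $\eta^Cp^C_t/(E-e_{t-1})$.
- When full, discharge fully with probability $p^D_t/(\eta^De_{t-1})$.
- Otherwise, stay idle.

The constraints of TO-LP make these numbers probabilities, and a zero denominator concerns only a state of probability zero. By induction, the expected flows and states equal the given ones. Since $\eta^Cp^C_t/E\le\delta_t\le1-p^D_t/(\eta^DE)$, the mode in idle periods can be randomized to match $\delta_t$ too.

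Thus multi-period facets that hold for all initial states cannot remove the 363 simultaneous periods reported in [1]. Corollary 1 applies to this unit, with $D_0=3.6$ MWh.

## V. Conclusions

We determined how many integer variables a storage formulation needs for a given worst-case error. Under a mild condition on the capacity, additional constraints alone do not improve the long-run guarantee of the basic LP. Any improvement needs a number of integer variables proportional to the horizon. Selecting patterns from a covering code uses those variables optimally, and general integer variables or nonlinear convex constraints give no asymptotic advantage.

Two questions remain. For units that fill in very few periods, $R$ is characterized by (4), but the explicit bounds (5) are loose or only one-sided. It is also open whether coded formulations shorten solving times on practical systems, since this depends on more than the number of binaries.

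## Appendix

### A. Preliminary Lemmas

We use the standard estimates

$$\frac{2^{nH(j/n)}}{n+1}\le\binom nj\le2^{nH(j/n)},\qquad \sum_{j\le\gamma n}\binom nj\le2^{nH(\gamma)}\quad(\gamma\le\tfrac12),\tag{7}$$

and $n|H(u)-H(v)|\le\log(3n)$ whenever $|u-v|\le1/n$.

We also use the mixed-integer Helly theorem [14], [15]. It states that a finite family of convex sets has a common point in $\mathbb R^d\times\mathbb Z^k$ if every subfamily of at most $2^k(d+1)$ sets has one. The first lemma is the centerpoint argument of [13], applied to a formulation.

**Lemma 1.** *Let $F$ be a relaxation of $S\subseteq\mathbb R^d$ with $k$ integer variables, and let $\mu$ be a finitely supported probability distribution on $S$. There is a point $\bar w\in F$ such that every closed halfspace containing $\bar w$ has measure at least $1/h$, where $h=2^k(d+1)$.*

*Proof:* Lift each point $w$ of the support to a point $(w,z(w))\in K$ with $z(w)\in\mathbb Z^k$. Consider the convex hulls of all sets of lifted points with measure greater than $1-1/h$. Any $h$ of these sets share a lifted point, because their complements have total measure below 1. By the Helly theorem, all the hulls share a point $(\bar w,\bar z)$ with $\bar z$ integer. This point lies in $K$, so $\bar w\in F$.

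Suppose a closed halfspace containing $\bar w$ had measure below $1/h$. The support points outside it would form one of the sets above. Their convex hull would then contain $\bar w$, which is impossible. ∎

**Lemma 2** (Chow [22]). *There are at most $2^{(n+1)^2}$ sets of the form $A=\{c\in\{0,1\}^n: m_c(w)\le B\}$, as $w$ and $B$ vary.*

*Proof:* Write $A=\{c:\phi(c)\le0\}$ with $\phi$ affine. Suppose a set $A'$ has the same cardinality and the same vector sum as $A$. Then $\sum_{A\setminus A'}\phi=\sum_{A'\setminus A}\phi$. The left side is nonpositive, and every term on the right is positive. Hence $A'\subseteq A$, and so $A'=A$. Therefore $A$ is determined by $n+1$ integers in $\{0,\dots,2^n\}$. ∎

**Lemma 3.** *Let $S\subseteq\mathbb R^{2n}$. Suppose that for every finitely supported distribution $\mu$ on $S$, some pattern $c$ has $\mu\{m_c\le B\}\ge1/h$. Then at most $\lceil h(n+1)^2\rceil$ patterns cover $S$ within $B$.*

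*Proof:* Choose one representative $w\in S$ for each distinct set $\{c:m_c(w)\le B\}$. It suffices to cover these representatives, and by Lemma 2 there are at most $2^{(n+1)^2}$. Repeatedly apply the hypothesis to the uniform distribution on those not yet covered. Each step covers at least a fraction $1/h$ of them. After $\lceil h(n+1)^2\rceil$ steps, at most $2^{(n+1)^2}\exp(-(n+1)^2)<1$ remain. ∎

**Lemma 4.** *Given $n\ge1$ nonnegative weights with sum $W$, at least $\binom nj/n$ of the $j$-element subsets have weight at most $jW/n$.*

*Proof:* Each orbit of the $j$-element subsets under cyclic shifts has at most $n$ members and average weight $jW/n$. ∎

### B. Proof of Theorem 1

Let $\tau=\lceil E/\min\{a,b\}\rceil$. In $\tau$ periods, the unit can move from any state of charge to any other. In particular, every schedule in $Y_{T-\tau}$ is the final part of a schedule in $X_T$.

*1) Existence of the limit:* Splitting a schedule into two parts gives

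$$N_{T+T'}(B+B')\le N_T(B)\,N_{T'}(B').$$

By Fekete's lemma, $T^{-1}\log N_T(DT)\to R(D)$. Clearly $0\le R\le1$, and $R$ is nonincreasing. Taking $T'=T$ shows that $R$ is midpoint convex. Since it is bounded, it is convex and continuous on $(0,\infty)$. Monotonicity and continuity give

$$T^{-1}\log N_T(B_T)\to R(D)\quad\text{whenever }B_T/T\to D>0.\tag{8}$$

*2) Upper bounds:* Choose $L$ with $\lceil\log N_L(DL)\rceil\le(R(D)+\varepsilon)L$. On each full block of $L$ periods, impose (3) with a smallest cover of $Y_L$ and $B=DL$. Keep $\delta_t$ binary in the remaining periods, of which there are fewer than $L$. This is a relaxation of $X_T$ of size $O(T)$, with the stated number of binaries, on which $s\le DT$.

Now take any solution of BO-LP. By (1a),

$$f(p_t)=e_t-e_{t-1}+\lambda\min\{p^C_t,p^D_t\}.$$

If $\hat e_{t-1}\ge e_{t-1}$, then $\hat e_{t-1}+f(p_t)\ge e_t$. Since $0\le e_t\le E$, this gives $o^-_t=0$ and $\hat e_t\ge e_t$. By induction, both hold for all $t$. Summing (2) gives $\sum_to^+_t=e_T-\hat e_T+\lambda s(w)\le\lambda s(w)$, so

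$$\ell(p)\le\kappa\,s(w).\tag{9}$$

This proves (ii) and both upper bounds in (i).

*3) Lower bounds:* Let $\mu$ be a finitely supported distribution on $Y_{T-\tau}$. Extend each schedule in its support to a schedule in $X_T$.

First let $F$ be a relaxation of $X_T$ with $k$ integer variables on which $s\le DT$. Take $\bar w$ from Lemma 1, and a pattern $c$ with $m_c(\bar w)=s(\bar w)$. The halfspace $\{m_c\le DT\}$ contains $\bar w$, so it has measure at least $2^{-k}/(2T+1)$.

Next let $F$ be a net-power relaxation with $k$ integer variables on which $\ell\le\kappa DT$. Apply Lemma 1 to the net-power vectors to obtain $\bar p\in F$. Set $c_t=1$ exactly when $\bar p_t\ge0$, and define the linear function

$$f_c(p)=\sum_{t:\,c_t=1}\eta^Cp_t+\sum_{t:\,c_t=0}p_t/\eta^D.$$

By (2),

$$f_c(\bar p)=\sum_tf(\bar p_t)\le E-e_0+\eta^C\ell(\bar p)\le E-e_0+\lambda DT.$$

So the halfspace $\{f_c\le E-e_0+\lambda DT\}$ has measure at least $2^{-k}/(T+1)$. For a schedule $w\in X_T$ with net power $p$,

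$$f_c(p)=\sum_tf(p_t)+\lambda m_c(w)=e_T-e_0+\lambda m_c(w).$$

Since $e_T\ge0$, every schedule in that halfspace has $m_c(w)\le DT+E/\lambda$.

Dropping the first $\tau$ periods cannot increase the mismatch. In both cases, Lemma 3 therefore gives

$$N_{T-\tau}(DT+E/\lambda)\le2^k(2T+1)(T+1)^2.\tag{10}$$

Together with (8), this proves (i).

*4) The range $D\ge D_0$:* In BO-LP, let $U=\sum_t\eta^Cp^C_t$ and $V=\sum_tp^D_t/\eta^D$. Then $V\le U+E$ and $U/a+V/b\le T$. It follows that $V\le Tab/(a+b)+E$, and so

$$s(w)\le\eta^DV\le D_0T+E.\tag{11}$$

For $D>D_0$ and large $T$, we thus have $k_T(DT)=0$. By (i) and continuity, $R(D)=0$ for all $D\ge D_0$.

*5) The range $D<D_0$:* We construct a random schedule of length $L$.

If $E\ge a+b$, choose the initial state uniformly in $[0,a+b)$. Charge at full power when the state is below $b$, and discharge at full power otherwise. Each step adds $a$ modulo $a+b$, so the state stays uniform. If $a=b$, instead start at $0$ or $a$ with equal probability and alternate at full power.

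In both cases, the unit charges with probability $b/(a+b)$ in every period. The expected charge is $D_0/\eta$, and the expected discharge is $D_0$. Every pattern therefore has expected mismatch at least $LD_0$.

Choose $L$ with $\zeta=LD_0-D(L+\tau)>0$. Join $J$ independent copies, each preceded by $\tau$ transition periods, so that $T=J(L+\tau)$. For a fixed pattern, the mismatches on the $J$ copies are independent and lie in $[0,LP]$, where $P=\max\{P^C,P^D\}$. By Hoeffding's inequality,

$$\Pr[m_c\le DT]\le\exp\!\big(-2J\zeta^2/(LP)^2\big).$$

A cover needs at least the reciprocal of this number of patterns. Letting $J\to\infty$ gives $R(D)>0$.

*6) The limit $D\downarrow0$:* Fix $L$, and let $\alpha=\min\{P^C,P^D,\eta^DE/(2L)\}$. Starting from $E/2$, all $2^L$ sequences of net powers $\pm\alpha$ are feasible. Joining $J$ such blocks as in step 5 gives $2^{JL}$ schedules.

Let $\gamma=D(L+\tau)/(\alpha L)$, and take $D$ small enough that $\gamma\le1/2$. By (7), one pattern covers at most $2^{JLH(\gamma)}$ of these schedules within $DT$. Hence

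$$R(D)\ge\frac{L}{L+\tau}\big(1-H(\gamma)\big).$$

Letting $D\downarrow0$ and then $L\to\infty$ completes the proof. ∎

### C. Proof of Theorem 2

*1) Upper bound:* Let $w\in Y_T$ have modes $\delta$, with $\nu T$ ones. Let $W^C$ and $W^D$ be its total charge and discharge. We have $W^C\le\nu TP^C$, $W^D\le(1-\nu)TP^D$ and $|\eta W^C-W^D|\le E$. Therefore

$$W^C\le Tq(\nu)+E/\eta,\qquad W^D\le\eta Tq(\nu)+E.$$

Let $(u,v)$ attain $R_\nu(D)$, and put $i=\lfloor u\nu T\rfloor$ and $j=\lfloor v(1-\nu)T\rfloor$. Form patterns from $\delta$ by flipping $i$ ones and $j$ zeros. Apply Lemma 4 to the charging and discharging periods separately. At least

$$\frac1{T^2}\binom{\nu T}{i}\binom{(1-\nu)T}{j}$$

of these patterns have mismatch at most $uW^C+vW^D\le DT+2E/\eta$. Each has $\nu T-i+j$ ones.

Now draw a random pattern by choosing its number of ones uniformly from $\{0,\dots,T\}$, and then their positions uniformly. This distribution does not depend on $w$. By the estimates in Appendix A,

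$$\Pr\big[m_c(w)\le DT+2E/\eta\big]\ge\frac{\binom{\nu T}{i}\binom{(1-\nu)T}{j}}{T^2(T+1)\binom{T}{\nu T-i+j}}\ge2^{-TR^*(D)-O(\log T)},$$

uniformly in $w$. Averaging over any distribution of schedules verifies the hypothesis of Lemma 3. Hence

$$\log N_T(DT+2E/\eta)\le TR^*(D)+O(\log T),$$

and (8) gives $R(D)\le R^*(D)$.

*2) A large family of schedules:* Since $R_0(D)=R_1(D)=0$, fix $\nu\in(0,1)$ and write $q=q(\nu)$. Consider schedules that in every period either charge $\alpha=q/\nu\le P^C$ or discharge $\beta=\eta q/(1-\nu)\le P^D$. The state of charge then rises by $a'=\eta^C\alpha\le a$ or falls by $b'=\beta/\eta^D\le b$. Note that $b'/(a'+b')=\nu$.

Let $\omega=\pi/E$ and $\xi'=\omega(a'+b')\le\xi<\pi$. Define $\theta$ and $\phi$ by

$$\exp\big(\theta(a'+b')\big)=\frac{\sin\omega b'}{\sin\omega a'},\qquad \phi(x)=\exp(\theta x)\sin\omega x.$$

Expand $\phi(x+a')+\phi(x-b')$ by the addition formula. The choice of $\theta$ cancels the terms in $\cos\omega x$, which leaves

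$$\phi(x+a')+\phi(x-b')=\rho\,\phi(x),\qquad \rho=\frac{\sin\xi'}{(\sin\omega a')^{1-\nu}(\sin\omega b')^{\nu}}.$$

We have $\sin\omega a'\le(1-\nu)\xi'$ and $\sin\omega b'\le\nu\xi'$. Since $\sin x/x$ decreases on $(0,\pi)$,

$$\rho\ge2^{H(\nu)}\,\frac{\sin\xi}{\xi}.\tag{12}$$

Let $\psi$ equal $\phi$ on $[0,E]$ and zero elsewhere. Because $\phi\le0$ on $[-E,0]\cup[E,2E]$,

$$\psi(x+a')+\psi(x-b')\ge\rho\,\psi(x)\qquad\text{for }x\in[0,E].$$

Start at a maximizer of $\psi$. By induction, the sum of $\psi(e_T)$ over all $T$-step walks that stay in $[0,E]$ is at least $\rho^T\max\psi$. So there are at least $\rho^T$ such walks, and each gives a different schedule in $Y_T$.

*3) Each pattern covers few of them:* A walk that stays in $[0,E]$ has $\nu'T$ charging periods, with $|\nu'-\nu|\le E/(T(a'+b'))$. For large $T$, this implies $0<\nu'<1$.

Fix a pattern $c$ with $n_1$ ones. Classify the walks by the number $i$ of charging periods with $c_t=0$ and the number $j$ of discharging periods with $c_t=1$. There are at most $(T+1)^2$ classes. Within a class, $\nu'T=n_1+i-j$. Put $u'=i/(\nu'T)$ and $v'=j/((1-\nu')T)$. By (7), the class has at most

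$$\binom{T-n_1}{i}\binom{n_1}{j}\le2^{T\,(H(\nu')-I(\nu',u',v'))}$$

members, because the exponent is $T$ times the empirical conditional entropy of the mode given the pattern.

The class is covered within $DT$ only if $\alpha\nu'u'+\beta(1-\nu')v'\le D$. As $T\to\infty$, every limit point $(\nu,u,v)$ of such triples satisfies $q(u+\eta v)\le D$. By compactness and continuity, each pattern covers at most $2^{T(H(\nu)-R_\nu(D)+o(1))}$ walks, uniformly in $c$.

Dividing $\rho^T$ by this number and using (12) gives

$$R(D)\ge R_\nu(D)-\log\frac{\xi}{\sin\xi}.$$

Taking the supremum over $\nu$ proves (5). ∎

### D. Proof of Theorem 3

*1) Construction:* Let $w\ge0$ satisfy $x_iy_i=0$ for all $i$, and let $A_w=\{c:m_c(w)\le\gamma|w|\}$. Put $j=\lfloor\gamma n\rfloor$. Flipping $j$ of the true modes and applying Lemma 4 to the weights $x_i+y_i$ gives $|A_w|\ge\binom nj/n$.

Set

$$k_0=\left\lceil\log\frac{2n\,2^n}{\binom nj}\right\rceil,\qquad k_1=\left\lceil\log\big(2(n+1)^2\big)\right\rceil.$$

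Choose a uniformly random affine map from $\mathbb F_2^{k_0}$ to $\mathbb F_2^n$. Its values are uniform and pairwise independent. The number of inputs mapped into $A_w$ has mean at least 2, and variance at most its mean. By Chebyshev's inequality, the map misses $A_w$ with probability at most $1/2$.

Choose $2^{k_1}$ such maps independently. By Lemma 2, the probability that some set $A_w$ is missed by all of them is at most

$$2^{(n+1)^2}\,2^{-2(n+1)^2}=2^{-(n+1)^2}.$$

Let $\mathrm{Enc}$ use $k_1$ bits to select a map and $k_0$ bits as its input. This circuit has $O(2^{k_1}nk_0)=O(n^4)$ gates. If no $A_w$ is missed, (3) with $B=\gamma|w|$ contains every feasible point, and all its solutions satisfy $s(w)\le\gamma|w|$.

Finally, $\log\binom nj\ge nH(\gamma)-\log(3n)-\log(n+1)$. Hence

$$k_0+k_1\le n\big(1-H(\gamma)\big)+5\log(n+1)+6.$$

*2) Lower bound:* Fix the investment in the hypothesis and set all reserves to zero. For small $\alpha>0$, all $2^n$ vectors with $(x_i,y_i)\in\{(\alpha,0),(0,\alpha)\}$ are feasible. Project the relaxation onto the pairs, and apply Lemma 1 to the uniform distribution on these vectors.

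The resulting point $\bar w$ satisfies $m_c(\bar w)\le\gamma|\bar w|$ for some pattern $c$. The halfspace $\{w:m_c(w)\le\gamma\sum_i(x_i+y_i)\}$ contains exactly those vectors whose modes differ from $c$ in at most $\gamma n$ positions. By Lemma 1 and (7),

$$\frac{1}{2^k(2n+1)}\le2^{-n(1-H(\gamma))},$$

which is the stated bound. ∎

### E. Proof of Theorem 4

Take a smallest cover of $Y_T$ within $DT$. For each of its patterns, look for $w\in Z$ with $m_c(w)\le DT$. Any point found is a valid answer. If none is found, then $Z\cap X_T=\emptyset$. This uses $N_T(DT)$ linear programs.

For the lower bound, answer all queries according to the polytope

$$Z_0=\{w\in Q_T:\ m_c(w)\ge DT+1\text{ for all }c\},$$

returning only inequalities from this description. Let $Z_1\supseteq Z_0$ be the part of $Q_T$ that satisfies the returned inequalities. Both polytopes are consistent with all answers.

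Suppose the method stops after fewer than $N_{T-\tau}(DT+1)$ queries. The returned patterns, restricted to the last $T-\tau$ periods, then fail to cover some schedule in $Y_{T-\tau}$ within $DT+1$. An extension of this schedule to $X_T$ lies in $Z_1$. Reporting that there is no schedule is therefore wrong for $Z_1$. Returning a point is wrong for $Z_0$, on which $s>DT$. So at least $N_{T-\tau}(DT+1)$ queries are needed. Both claims now follow from (8). ∎
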